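# Policy Stability in Risk-sensitive Planning via a Single Integral

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a finite-horizon Markov Decision Process (MDP), a policy that is uniquely optimal for an Entropic Risk Measure (EntRM) stays optimal when the risk parameter moves slightly. Marthe, Bounan, Garivier and Vernade gave an explicit radius of stability, with one formula and argument at parameter zero and another elsewhere. We obtain both formulas from one integral of a variance over a triangle. The proof uses only elementary calculus and backward induction, and treats all signs of the parameter and of its perturbation together. It also gives uniqueness on the closed interval and a larger radius at small nonzero parameters.

## 1 Introduction

Markov Decision Processes are the usual model for planning under uncertainty. When the expected return says too little about rare outcomes, it can be replaced by the *Entropic Risk Measure*, which can still be optimized by dynamic programming [6]. This criterion depends on a risk parameter $\beta$, and some tail objectives require solving the planning problem over a whole range of parameters, for instance on a grid [5].

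Marthe et al. [8] replace the grid by the *Optimality Front*, the list of optimal policies together with their ranges of parameters. Their main theorem [8, Theorem 4.3] turns the action gaps at one parameter into an interval on which the optimal policy cannot change. Their algorithm skips such intervals.

We give a shorter proof of that theorem. The slope of the EntRM between any two parameters is the integral of a variance over a triangle. Bounding the integrand gives the radius at $\beta=0$, and exchanging the two integrations gives the radius at $\beta\neq0$. The results are stated in Section 3. The complete proof occupies Appendices A and B, and Appendix C contains complements.

## 2 Entropic Planning

### 2.1 Risk-sensitive MDPs

The model is that of [8]. States and actions form finite sets, the transition kernel is $p$, the rewards $r(x,a)\in[-1,1]$ are deterministic, and the steps are $1,\dots,H$. A policy $\pi=(\pi_1,\dots,\pi_H)$ consists of maps from states to actions. Let

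$$R_h^\pi(x,a)=\sum_{t=h}^H r(x_t,a_t)$$

be the return when $x_h=x$, $a_h=a$, and $\pi$ is followed afterwards. Set $R_h^\pi(x)=R_h^\pi(x,\pi_h(x))$.

**Entropic Risk Measure.** For a bounded random variable $X$,

$$\mathrm{EntRM}_\beta[X]=\frac1\beta\log\mathbb E[e^{\beta X}]\quad(\beta\ne0),\qquad \mathrm{EntRM}_0[X]=\mathbb E[X].$$

The *advantage* of $\pi$ over the action $a$ is

$$A^\pi_{h,\beta}(x,a)=\mathrm{EntRM}_\beta[R_h^\pi(x)]-\mathrm{EntRM}_\beta[R_h^\pi(x,a)].$$

**Optimality.** As in the proof in [8], a policy is *optimal at $\beta$* if it maximizes $\mathrm{EntRM}_\beta[R_h^\pi(x)]$ for every $h$ and $x$. One may instead ask only for optimality from a given initial distribution. The theorem also holds under that reading (Appendix C.1).

### 2.2 Known results on the risk parameter

**Policy stability.** Bäuerle, Pitera and Stettner prove that a unique optimal policy is locally stable for the long-run average criterion, without an explicit radius [1, Corollary 3.2]. They study the discounted criterion in [2].

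The only proof we know of the explicit finite-horizon radius is the original one [8, Appendix D.3]. It first brackets $\mathrm{EntRM}_{\beta\pm\varepsilon}$ by four inequalities, for $\beta<0$ and $0<\varepsilon<|\beta|$. Two of these come from the known monotonicity in $\beta$. It then solves for the admissible $\varepsilon$ in each direction, handles $\beta=0$ separately by Hoeffding's lemma, and transfers these one-state computations to the MDP.

We keep two ideas from that proof: competing values move in the same direction, and it suffices to check that the policy stays greedy for its own values.

**Exponential tilting.** Our tools are classical. Writing the EntRM as an average of tilted means, or Esscher premiums, is familiar in actuarial mathematics (see [4]). Maurer [9, Theorems 1 and 3] expresses its derivative through a double integral of the tilted variance, crediting McAllester for the use of this representation. The bound $n^2/2$ in Lemma 3.2 below follows, in non-strict form, from his formulas. Tilted laws also appear in recent bounds on the distance between entropic and risk-neutral values [7].

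Identity (5) below is the Hermite–Genocchi formula [3] for the second divided difference of $u\mapsto\log\mathbb E[e^{uX}]$ at $0,\beta,\beta'$. Our contribution is the observation that this one identity supplies every estimate the stability theorem needs. We derive it directly, and no cited result is used in the proofs.

## 3 Structure of the Stability Intervals

### 3.1 The stability theorem

**Theorem 3.1.** *Let $\beta\in\mathbb R$, and suppose that $\pi$ is the unique optimal policy at $\beta$. Put*

$$\overline\Delta=\min_{h<H,\;x,\;a\ne\pi_h(x)}A^\pi_{h,\beta}(x,a)\,\max\left\{\frac{2}{(H-h)^2},\ \frac{|\beta|}{2(H-h)}\right\},\tag{1}$$

*with $\min\emptyset=+\infty$. Then $\pi$ is the unique optimal policy at every $\beta'\in\mathbb R$ such that $|\beta'-\beta|\le\overline\Delta$.*

The radius in [8, Theorem 4.3] is

$$\Delta=\begin{cases}\displaystyle\frac{|\beta|}{2}\min_{h,\,x,\,a\ne\pi_h(x)}\frac{A^\pi_{h,\beta}(x,a)}{H-h}&\text{if }\beta\ne0,\\[3mm]\displaystyle 2\min_{h,\,x,\,a\ne\pi_h(x)}\frac{A^\pi_{h,\beta}(x,a)}{(H-h)^2}&\text{if }\beta=0.\end{cases}\tag{2}$$

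The terms with $h=H$ have a positive numerator and count as $+\infty$. Each line of (2) retains one entry of the maximum in (1). Hence $\overline\Delta\ge\Delta$, and Theorem 3.1 contains the original statement.

The gain is largest near zero. If the risk-neutral optimal policy is unique, the first line of (2) vanishes as $\beta\to0$, whereas (1) tends to the radius at $\beta=0$.

### 3.2 One estimate for both radii

For $n>0$, write

$$C_n(\beta)=\min\left\{\frac{n^2}{2},\ \frac{2n}{|\beta|}\right\},$$

where $2n/0=+\infty$. The maximum in (1) equals $1/C_{H-h}(\beta)$.

**Lemma 3.2.** *Let $X$ take its values in an interval of length $2n>0$. For all real $\beta\ne\beta'$, the slope*

$$S_X=\frac{\mathrm{EntRM}_{\beta'}[X]-\mathrm{EntRM}_{\beta}[X]}{\beta'-\beta}$$

*satisfies $0\le S_X<C_n(\beta)$.*

An advantage is a difference of two entropic risks, so its slope is a difference of two numbers in $[0,C_{H-h}(\beta))$. It therefore cannot reach zero within distance $\overline\Delta$ of $\beta$. This is the argument for Theorem 3.1, written out in Appendix B.

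Neither constant in (2) can be increased.

**Proposition 3.3.** *Let $\kappa>1$. For $\beta=0$, and for every $\beta$ with $|\beta|$ sufficiently large, there is an MDP with $H=2$ whose unique optimal policy at $\beta$ is not optimal at $\beta-\kappa\Delta$.*

The proof is in Appendix C.2.

## 4 Limitations and Discussions

**Room for further simplification.** The case $\beta=0$ of the original theorem implies Hoeffding's lemma for finitely valued variables (Appendix C.3). Any proof must therefore establish or import an estimate at least that strong. Our proof of Lemma 3.2 is essentially the usual tilted-variance proof of Hoeffding's lemma, followed by one exchange of integrals.

**Tightness.** Proposition 3.3 concerns the two universal constants. It does not say that (1) is the best radius for every $\beta$ or every MDP. Finer information on the returns can give longer intervals, as in the auxiliary one-state bounds of [8], which use the distance from a value to the lowest return.

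**Scope.** The proof is unchanged if rewards and transitions depend on time. It does not bound the number of policies on the Optimality Front.

## 5 Conclusion

Both stability radii of [8], and the monotonicity used to obtain them, follow from one integral formula for the slope of the EntRM. This formula replaces the bracketing inequalities, the separate computations for each direction, and the appeal to Hoeffding's lemma. It also shows that both radii are valid at every risk parameter.

## Appendix A. Dynamic programming supplements

The following form of the principle of optimality is standard [6]. We include its proof for completeness.

**Lemma A.1.** *A policy $\pi$ is the unique optimal policy at $\gamma\in\mathbb R$ if and only if $A^\pi_{h,\gamma}(x,a)>0$ for all $h$, $x$ and $a\ne\pi_h(x)$.*

*Proof.* Let $Q_h^\pi(x,a)=\mathrm{EntRM}_\gamma[R_h^\pi(x,a)]$, $V_h^\pi(x)=Q_h^\pi(x,\pi_h(x))$ and $V^\pi_{H+1}=0$. Conditioning on the next state $X'\sim p(\cdot\mid x,a)$ gives

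$$Q_h^\pi(x,a)=r(x,a)+\mathrm{EntRM}_\gamma[V_{h+1}^\pi(X')].\tag{3}$$

Define $Q^*,V^*$ by the same recursion, with $V_h^*(x)=\max_aQ_h^*(x,a)$. The right side of (3) is nondecreasing in $V^\pi_{h+1}$. By backward induction, $Q^\pi\le Q^*$ and $V^\pi\le V^*$, and both are equalities everywhere exactly when each $\pi_h(x)$ maximizes $Q_h^*(x,\cdot)$. These are therefore the optimal policies.

If $\pi$ is the only one, each maximizer is unique and $Q^\pi=Q^*$, so the advantages are positive. Conversely, positive advantages give $V_h^\pi=\max_aQ_h^\pi(\cdot,a)$, so $Q^\pi=Q^*$ by the recursion. Then $\pi_h(x)$ is the only maximizer of $Q^*_h(x,\cdot)$. ∎

## Appendix B. Proof of Theorem 3.1

We begin with the slope estimate.

*Proof of Lemma 3.2.* Translating $X$ does not change $S_X$, so assume $|X|\le n$. If $X$ is almost surely constant, then $S_X=0$. Otherwise, let $m(u)=\frac{d}{du}\log\mathbb E[e^{uX}]$. Differentiating under the expectation shows that $m(u)$ and $m'(u)$ are the mean and variance of $X$ under the density $e^{uX}/\mathbb E[e^{uX}]$. Hence

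$$0<m'\le n^2-m^2.\tag{4}$$

For every $\gamma$, including $0$, we have $\mathrm{EntRM}_\gamma[X]=\int_0^1m(t\gamma)\,dt$. With $\delta=\beta'-\beta$, this gives

$$S_X=\int_0^1\frac{m(t\beta+t\delta)-m(t\beta)}{\delta}\,dt=\iint_{0\le s\le t\le1}m'(t\beta+s\delta)\,ds\,dt.\tag{5}$$

By (4), $m$ has at most one zero, so the last integrand lies in $(0,n^2)$ except possibly on one line. The triangle has area $1/2$, so $0<S_X<n^2/2$.

If $\beta\ne0$, integrate in $t$ first. Since $|m|<n$ by (4),

$$S_X=\int_0^1\frac{m(\beta+s\delta)-m(s\beta+s\delta)}{\beta}\,ds<\frac{2n}{|\beta|}.\qquad∎$$

*Proof of Theorem 3.1.* Let $0<|\beta'-\beta|\le\overline\Delta$, and fix $h$, $x$ and $a\ne\pi_h(x)$. By Lemma A.1, we know that $A^\pi_{h,\beta}(x,a)>0$, and it suffices to show that $A^\pi_{h,\beta'}(x,a)>0$.

For $h=H$, the advantage does not depend on the parameter. For $h<H$, each of $X=R_h^\pi(x)$ and $Y=R_h^\pi(x,a)$ lies within $H-h$ of its deterministic first reward. Lemma 3.2 gives $|S_X-S_Y|<C_{H-h}(\beta)$. Therefore

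$$\begin{aligned}A^\pi_{h,\beta'}(x,a)&=A^\pi_{h,\beta}(x,a)+(\beta'-\beta)(S_X-S_Y)\\&>A^\pi_{h,\beta}(x,a)-\overline\Delta\,C_{H-h}(\beta)\ \ge\ 0,\end{aligned}$$

where the last inequality follows from (1). ∎

## Appendix C. Complements on Section 3

### C.1 Optimality from an initial distribution

Fix a law for $x_1$, and let $J_\gamma(\sigma)$ be the $\mathrm{EntRM}_\gamma$ of the total return of a policy $\sigma$. We show that a unique maximizer $\pi$ of $J_\beta$ is also the unique maximizer of $J_{\beta'}$ whenever $|\beta'-\beta|\le\overline\Delta$. We may assume that there are at least two actions.

In the notation of Appendix A, conditioning on the trajectory up to $x_h$ gives

$$J_\gamma(\sigma)=\mathrm{EntRM}_\gamma\Big[\sum_{t<h}r(x_t,a_t)+V_h^\sigma(x_h)\Big].\tag{6}$$

Taking $h=1$ shows that every optimal policy at $\beta$ maximizes $J_\beta$. Optimal policies exist, so $\pi$ is the only one and Theorem 3.1 applies. Moreover, $\pi$ reaches every state at every step with positive probability. Otherwise, changing its action at an unreached pair would give a second maximizer of $J_\beta$.

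Now let $\sigma\ne\pi$, and let $h$ be the first step with $\sigma_h\ne\pi_h$. At parameter $\beta'$,

$$V_h^\sigma(x)\le Q_h^*(x,\sigma_h(x))\le V_h^\pi(x),$$

and the second inequality is strict wherever $\sigma_h(x)\ne\pi_h(x)$. The trajectory up to $x_h$ has the same law under both policies and ends in such a state with positive probability. Thus (6) gives $J_{\beta'}(\sigma)<J_{\beta'}(\pi)$. ∎

### C.2 Proof of Proposition 3.3

**A two-step MDP.** Let $Z$ take finitely many values in $(-1,1)$, and let $c\in(-1,1)$. Define an MDP $\mathcal M(Z,c)$ with $H=2$ whose states are the values of $Z$ and the number $c+\varepsilon$. In state $x$:

- action 1 pays $x$ and draws the next state from the law of $Z$;
- action 2 pays $x-\varepsilon$ and leads to state $c+\varepsilon$.

Choose $\varepsilon>0$ small enough that all rewards lie in $[-1,1]$. Let $\pi$ always take action 1. Then $R_1^\pi(x,1)$ has the law of $x+Z$, and $R_1^\pi(x,2)=x+c$. Writing $f(\gamma)=\mathrm{EntRM}_\gamma[Z]$, we obtain

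$$A^\pi_{1,\gamma}(x,2)=f(\gamma)-c,\qquad A^\pi_{2,\gamma}(x,2)=\varepsilon.\tag{7}$$

**Reduction to a derivative.** Take $\beta=0$ or $|\beta|\ge4$, and $c=f(\beta)-\eta$ with $\eta>0$ small. By Lemma A.1, $\pi$ is uniquely optimal at $\beta$, and $\Delta=\eta/C_1(\beta)$. As $\eta\to0$, the first advantage in (7) at $\gamma=\beta-\kappa\Delta$ equals

$$\eta\left(1-\frac{\kappa f'(\beta)}{C_1(\beta)}\right)+o(\eta).$$

A negative advantage rules out optimality. It is therefore enough to find $Z$ with $f'(\beta)/C_1(\beta)>1/\kappa$.

**Choice of $Z$.** Fix $\theta\in(0,1)$ with $\theta^2>1/\kappa$. Let $Z=\pm\theta$ with probabilities proportional to $e^{\mp\theta^2\beta}$. Its tilted mean is $m(u)=\theta\tanh(\theta(u-\theta\beta))$.

If $\beta=0$, then $f'(0)=m'(0)/2=\theta^2/2$, so the ratio equals $\theta^2$.

If $\beta\ne0$, then

$$\beta f'(\beta)=m(\beta)-f(\beta)=\theta\tanh\big(\theta(1-\theta)\beta\big)-\frac1\beta\log\frac{\cosh(\theta(1-\theta)\beta)}{\cosh(\theta^2\beta)}.$$

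As $\beta\to\pm\infty$, this tends to $\pm\theta\mp(\theta-2\theta^2)=\pm2\theta^2$. Hence the ratio $f'(\beta)/C_1(\beta)=|\beta|f'(\beta)/2$ tends to $\theta^2>1/\kappa$. ∎

### C.3 About Hoeffding's lemma

Let $Z$ be any finitely valued variable in $(-1,1)$, let $\gamma<0$, and put $c=\mathbb E[Z]+\gamma/2$. If $c>-1$, then by (7) the radius (2) of $\mathcal M(Z,c)$ at $\beta=0$ is $|\gamma|$. The original theorem makes $\pi$ optimal at $\gamma$, so $\mathrm{EntRM}_\gamma[Z]\ge c$. If $c\le-1$, this inequality is immediate. In both cases,

$$\log\mathbb E[e^{\gamma Z}]\le\gamma\,\mathbb E[Z]+\frac{\gamma^2}{2}.$$

Replacing $Z$ by $-Z$ covers $\gamma>0$, and continuity allows values in $[-1,1]$. After an affine change of variable, this is Hoeffding's lemma for finitely valued random variables.
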